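\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
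\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Quantum Query Complexity of Well-Conditioned SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum interior point method of Kerenidis and Prakash performs tomography on a state of dimension $n^2$, and pays a block encoding factor $\mu$ for each copy of it. We show that no algorithm avoids these two costs, even if it only has to output the optimal value. We consider SDPs with $n\times n$ matrices and up to $n^2$ variables, whose constraint matrix and central path have conditioning parameter $\kappa$. For every fixed $\delta\in(0,1)$ and $\kappa=n^{\delta}$, estimating the optimal value to normalized error $1/\kappa$ requires $\Omega(\mu n^{2-\delta})$ calls to a block encoding, for $1\le\mu\le n$. With the standard QRAM data structure it requires $\Omega(n^{3-\delta})$ quantum queries or $\Omega(n^{4-\delta})$ classical queries. A simple quantum algorithm reaches normalized error $\epsilon$ with $\widetilde O(\mu n^2)$ calls, or $\widetilde O(n^3)$ queries, times $\mathrm{poly}(\kappa,1/\epsilon)$. Among algorithms whose cost is polynomial in $\kappa$ and $1/\epsilon$, the optimal query exponent for this data structure is therefore $3$ for quantum algorithms and $4$ for classical ones.
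\end{abstract}

\section{Introduction}

Semidefinite programming is one of the main proposed applications of quantum linear algebra. A Semidefinite Program (SDP) is given by symmetric matrices $A^{(1)},\dots,A^{(m)},B\in\R^{n\times n}$ and a vector $c\in\R^m$. Let $\cA$ be the $n^2\times m$ matrix of the map $x\mapsto\sum_k x_kA^{(k)}$. When the primal and dual programs are strictly feasible, they have the common value
\[
\Opt=\min\{c^Tx \;|\; S=\cA x-B\succeq0\}=\max\{\Tr(BY)\;|\;\cA^TY=c,\ Y\succeq0\}.
\]
Interior point methods follow the central path, which consists of the feasible pairs with $S_\nu Y_\nu=\nu I$. The duality gap of such a pair is $\nu n$, so we measure errors in $\Opt$ in units of $n$. For $m=\Theta(n^2)$ the input has size $\Theta(n^4)$, and classical solvers such as \cite{JKLPS20} read all of it.

Kerenidis and Prakash \cite{KP20} solved the Newton systems of the interior point method with a quantum linear system solver. Apart from condition numbers and precision parameters, their running time is the product of three factors. There are $\widetilde O(\sqrt n)$ iterations. Each uses $\widetilde O(n^2)$ copies of the solution state for tomography. Each copy costs $\mu=O(n)$, the normalization of a block encoding. The total is $\widetilde O(n^{3.5})$. Later methods \cite{ANTZ23,HJSTZ22} improve the feasibility and precision guarantees, but not this exponent.

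Tomography is a major cost in resource estimates for these methods \cite{D23}, and it is natural to hope that it can be removed. It is needed to write down a solution \cite{ACGN23}, but one may want only the optimal value, or the solution as a quantum state. For well-conditioned linear systems, such outputs cost $\widetilde O(\mu)$, with no further polynomial dependence on the dimension \cite{HHL09,CGJ19,GSLW19}. Could a well-conditioned SDP be solved in the same way, by keeping the iterates in superposition?

The lower bounds that we know of do not answer this question. Brand\~ao and Svore \cite{BS17} proved a bound of $\Omega(\sqrt n+\sqrt m)$. Van Apeldoorn, Gily\'en, Gribling and de Wolf \cite{AGGW20} proved a bound of $\Omega(\sqrt{\max(n,m)}\min(n,m)^{3/2})$ entry queries at inverse polynomial relative accuracy; see also \cite{AG23}. These bounds come from linear programs, for which tomography only involves vectors of dimension $O(n)$. The recent nearly linear lower bounds for convex optimization \cite{C26,A26} concern other oracles and also require high accuracy.

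We make the well-conditioned regime precise as follows.

\begin{definition}\label{def:cond}
An SDP is \emph{$\kappa$-conditioned} if its primal and dual are strictly feasible, the $m$ singular values of $\cA$ lie in $[1/\kappa,\kappa]$, and the spectral norms of $B$, $S_\nu$ and $Y_\nu$ are at most $\kappa$ for all $0<\nu\le1$.
\end{definition}

For such an SDP we have $m\le n^2$, and $S_\nu,Y_\nu$ have condition number at most $\kappa^2/\nu$. The reduced Newton matrix $\cA^T(Y_\nu\otimes Y_\nu)\cA$ has condition number $\mathrm{poly}(\kappa/\nu)$. So all intermediate matrices are well conditioned when $\kappa$ and $1/\nu$ are small.

We use two input models. In the \emph{operator model} with parameter $\mu\ge1$, the algorithm knows $B$ and $c$. It has controlled access to a unitary with top left block $\cA/(\kappa\mu)$ and to its inverse. In the \emph{QRAM model} it queries the cells of the data structure of \cite{KP17} that is used in \cite{KP20}. These cells hold the entries of $\cA,B,c$, and partial sums of powers of their absolute values. The data structure gives a block encoding with normalization $\norm{\cA}_F\le\kappa n$ at a cost of $\widetilde O(1)$ queries \cite{CGJ19}. It therefore simulates the operator model with $\mu=n$.

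\subsection{Results and techniques}

Our main result is the following lower bound.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$, let $n$ be large and let $\kappa=n^\delta$. Consider an algorithm that estimates $\Opt$ within $n/\kappa$, with probability $2/3$, for every $\kappa$-conditioned SDP with $n\times n$ matrices.
\begin{enumerate}
\item In the operator model with $1\le\mu\le n$, it makes $\Omega(\mu n^{2-\delta})$ calls.
\item In the QRAM model, it makes $\Omega(n^{3-\delta})$ quantum queries.
\item If it queries the data structure classically, it makes $\Omega(n^{4-\delta})$ queries.
\end{enumerate}
Parts 1 and 2 also hold for preparing one state within trace distance $1/\kappa$ of the vector state $\ket{S_{1/\kappa}}$.
\end{theorem}

It is matched by a simple combination of known tools.

\begin{theorem}\label{thm:upper}
For a $\kappa$-conditioned SDP, a quantum algorithm estimates $\Opt$ within $\epsilon n$, with probability $2/3$, using $\widetilde O(\mu n^2)\,\mathrm{poly}(\kappa,1/\epsilon)$ calls in the operator model. In the QRAM model it uses $\widetilde O(n^3)\,\mathrm{poly}(\kappa,1/\epsilon)$ queries.
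\end{theorem}

Since $\delta$ is arbitrary, no algorithm has cost $\mu n^{2-a}\,\mathrm{poly}(\kappa,1/\epsilon)$ for a constant $a>0$. Of the three factors in \cite{KP20}, the iteration count can be removed in this regime, while $n^2$ and $\mu$ are necessary and must be multiplied. The theorems also give an unconditional quantum query speedup for this class of SDPs, and show that its exponent is exactly one.

The difficulty is that an $n\times n$ matrix has only $n$ eigenvalues, so the semidefinite cone does not offer $n^2$ separate nonlinear gates. What it does offer is matrix multiplication, through Schur complements. Our hard function $T$ is a tree of matrix products of constant depth, with a random linear map applied to the entries after each product. We show that estimating $T$ requires querying almost all entries of the leaves.

We keep the input in a quantum register, whose vacuum is the Gaussian distribution. An algorithm with $q$ queries creates $\widetilde O(q)$ particles there. We construct a Hamiltonian $D$ on this register that increases $T$, yet almost commutes with every query on states with few particles. Evolving the vacuum under $D$ gives an input distribution on which $T$ is large, and which the algorithm cannot tell from the Gaussian one. The commutator shrinks by a power of $q/n^2$ at each level of the tree.

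A polynomial $D$ is not enough for this argument. An algorithm can concentrate its particles on a few rank one directions, and matrix products then blow up. We therefore saturate the eigenvalues at every node, and develop a calculus for normal ordering that tolerates the saturation. The same calculus shows that the evolution creates no large eigenvalues, which is why the resulting SDPs are well conditioned.

Several ingredients have precedents. Counting particles in a purified oracle is due to Zhandry \cite{Z19}. Operators that almost commute with queries underlie the adversary method \cite{HLS07,BS13}. Alternating products with rotations recalls Forrelation and its random variant \cite{AA15,T20}, which are however easy for quantum algorithms. Our cubic combination of positions and momenta has the form of Mermin's operator \cite{M90}. Majority gadgets were used for linear programs in \cite{AGGW20}, and inputs that hide only signs are used against sampling access in \cite{CHKO26}.

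Section \ref{sec:prelim} contains preliminaries. Section \ref{sec:fun} defines the hard function and Section \ref{sec:wick} develops the calculus. Section \ref{sec:gen} proves indistinguishability and Section \ref{sec:plant} analyzes the evolved distribution. Section \ref{sec:sdp} proves the two theorems.

\section{Preliminaries}\label{sec:prelim}

All constants may depend on $\delta$. A quantity is \emph{negligible} if it is smaller than every inverse power of $n$, and $A\approx B$ means that $A-B$ has negligible norm. We write $a\lesssim b$ if $a\le b\log^{O(1)}n$ up to a negligible term. Our parameters are
\[
\gamma=\frac{\delta}{20},\quad \rho=n^{-\gamma},\quad r=\rho^2n^2,\quad q=\rho^3n^2,\quad \beta=\rho^3,
\]
\[
t=1+\lceil16/\gamma\rceil,\quad L=\lceil1/\gamma\rceil,\quad k=\lceil\log^2n\rceil .
\]

Let $\Sym$ be the space of real symmetric $n\times n$ matrices, of dimension $d=n(n+1)/2$. We use the form $\langle A,B\rangle=n\Tr(AB)$ and the norm $\norm A_2=(n\Tr A^*A)^{1/2}$. The orthonormal basis $e_ie_i^T/\sqrt n$, $(e_ie_j^T+e_je_i^T)/\sqrt{2n}$ identifies $\Sym$ with $\R^d$. Lipschitz constants and standard Gaussians refer to this structure. With $\norm A$ the spectral norm, we have $\sqrt n\norm A\le\norm A_2\le n\norm A$ and $|\Tr A|\le\norm A_2$. A matrix is \emph{flat} if $\norm A\lesssim1$. The map $\clip_R$ is the nearest point projection onto $\{\norm A\le R\}$.

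For a tuple of operators $W=(W_f)$ let $\norm W_c=\norm{\sum_fW_f^*W_f}^{1/2}$. A linear map $K$ acts on such tuples, and $\norm{KW}_c\le\norm K\norm W_c$.

\subsection{Linear algebra}

\begin{fact}[see \cite{V18}]\label{fact:gauss}
Let $g$ be a standard Gaussian vector.
\begin{enumerate}
\item Its distance from a set of measure at least $1/2$ exceeds $\tau$ with probability at most $e^{-\tau^2/2}$.
\item If $M(g)$ is a $b$-Lipschitz $n\times n$ matrix, then $\norm{M-\E M}=O(b)$ except with probability $e^{-n}$.
\end{enumerate}
\end{fact}
\noindent Part 2 follows by a net argument, since $u^*Mv$ is $b/\sqrt n$-Lipschitz for unit vectors $u,v$.

Our saturation at level $\Lambda$ is based on the function
\[
\frac{z}{1+(z/\Lambda)^{2k}}=\sum_{j=1}^{2k}\frac{c_j}{z-\zeta_j},\qquad |c_j|=\frac{\Lambda^2}{2k},\qquad|\im\zeta_j|\ge\frac\Lambda k .
\]
For a complex symmetric $A$, put $R_j(A)=(\re A+i\clip_{\Lambda/4k}(\im A)-\zeta_j)^{-1}$ and
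\[
\phi_\Lambda(A)=\sum_jc_jR_j(A),\qquad \phi'_\Lambda(A)[W]=-\sum_jc_jR_j(A)WR_j(A).
\]

\begin{lemma}\label{lem:sat}
Let $1\le\Lambda\lesssim1$, let $A$ be arbitrary and let $\norm{A'}\le\Lambda/4k$.
\begin{enumerate}
\item $\norm{\phi_\Lambda(A)}\le2k\Lambda$. The Lipschitz constant of $\phi_\Lambda$ and the norm of $\phi'_\Lambda(A)$ are at most $4k^2$. The map $\phi_\Lambda$ commutes with complex conjugation. It is holomorphic, with derivative $\phi_\Lambda'$, where $\norm{\im A}<\Lambda/4k$.
\item $\phi_\Lambda(A')\approx A'$ and $\phi'_\Lambda(A')\approx\mathrm{id}$.
\item Up to a negligible error, $\phi'_\Lambda(A)-\mathrm{id}$ is a sum of $4k$ maps $W\mapsto KWK'$. In each of them $K$ and $K'$ are flat, and one of the two has $\norm\cdot_2\lesssim\norm{A-A'}_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix inverted in $R_j$ has a definite imaginary part, whose eigenvalues have modulus at least $\Lambda/2k$. Hence $\norm{R_j}\le2k/\Lambda$, and the resolvent identity gives $\norm{R_j(A)-R_j(A'')}_2\le(2k/\Lambda)^2\norm{A-A''}_2$ for all $A''$. This proves part 1. Part 2 follows from the power series, as $4^{-k}$ is negligible. For part 3, use part 2 and $RWR-R'WR'=(R-R')WR+R'W(R-R')$.
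\end{proof}

The next lemma says that a random linear map makes a tuple of operators nearly isotropic.

\begin{lemma}\label{lem:iso}
Let $W_1,\dots,W_d$ be Hermitian operators on $\cH_1$. Let $K_{fg}$ be operators on $\cH_2$ such that the block matrices $(K_{fg})_{f,g}$ and $(K_{fg}^*)_{f,g}$ have norm at most $b$. Let $V\in\R^{d\times d}$ have independent $N(0,1/d)$ entries. If $1+\log\dim(\cH_2\otimes\cH_1)\le s\le d$, then except with probability $e^{-s}$,
\[
\Big\lVert\sum_{f,g}K_{fg}\otimes(VW)_f(VW)_g\Big\rVert\le\Big(\Big\lVert\frac1d\sum_fK_{ff}\Big\rVert+O\big(b\sqrt{s/d}\big)\Big)\norm W_c^2 .
\]
\end{lemma}
\begin{proof}
Write the operator as $Q(V,V)$ with $Q$ bilinear. Its mean is $\frac1d\sum_fK_{ff}\otimes\sum_eW_e^2$. Subtract an independent copy $Q(V',V')$ and rotate the pair $(V,V')$ by $45^\circ$. This bounds the $L^s$ norm of the deviation from the mean by twice that of
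\[
Q(V,V')=\sum_{f,e}V_{fe}(I\otimes W_e)Z_f,\qquad Z_f=\sum_gK_{fg}\otimes(V'W)_g .
\]
By hypothesis, $\norm{(Z_f)}_c$ and $\norm{(Z_f^*)}_c$ are at most $b\norm{V'}\norm W_c$. Given $V'$, this is therefore a matrix Gaussian series with both variance parameters at most $b^2\norm{V'}^2\norm W_c^4/d$. By \cite{Tr12} its $L^s$ norm is $O(b\sqrt{s/d})\norm{V'}\norm W_c^2$. The $L^s$ norm of $\norm{V'}$ is $O(1)$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Quantum modes}

Let $\cH=L^2(\R^N)$, with $N=\Theta(n^2)$. It carries positions $\hat x_e$, momenta $\hat p_e$, annihilators $a_e=(\hat x_e+i\hat p_e)/\sqrt2$, the particle number $\cN=\sum a_e^\dagger a_e$ and the vacuum $\ket0$. Let $\Pi$ project onto $\cN\le r$. Its rank is $e^{O(r\log n)}$.

Add a second copy of $\cH$, with annihilators $c_e$, in its vacuum $\ket0_c$. The operators $a_e+c_e^\dagger$ are normal and commute. Write their joint outcome as $(x+ip)/\sqrt2$ and put $z=(x,p)\in\R^{2N}$. The law of $z$ in a state $\psi$ is its Husimi distribution, with expectation $\E_\psi$. The anti-Wick operator of a function $F$ is $\Op(F)=\bra0_cF(z)\ket0_c$.

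\begin{fact}[see \cite{F89}]\label{fact:op}
\begin{enumerate}
\item $\bra\psi\Op(F)\ket\psi=\E_\psi F$ and $\norm{\Op(F)\psi}\le\norm{F(z)(\psi\otimes\ket0_c)}$, also for matrix-valued $F$. In the vacuum, $z$ is standard Gaussian. In any state, $x$ is distributed as $\hat x$ plus independent $N(0,I/2)$ noise, and $\E_\psi\norm z_2^2=2N+2\langle\cN\rangle_\psi$.
\item $[\hat x_e,\Op(F)]=i\,\Op(\partial_{p_e}F)$ and $[\cN,\Op(F)]=i\,\Op(x\cdot\nabla_pF-p\cdot\nabla_xF)$.
\item For a polynomial $F$ and a standard Gaussian $G$, the operator $\Op(\E F(\cdot+iG))$ is the normal ordering of $F$. It kills $\ket0$ if $F$ vanishes on $\{p=ix\}$.
\item The beam splitter isometry $\cS:\cH\to\cH\otimes\cH$ preserves particle number. With $g$ standard Gaussian,
\[
\cS^*(\Op(F_1)\otimes\Op(F_2))\cS=\Op\Big(\E\,F_1\big(\tfrac{\cdot+g}{\sqrt2}\big)F_2\big(\tfrac{\cdot-g}{\sqrt2}\big)\Big).
\]
\end{enumerate}
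\end{fact}

\begin{lemma}\label{lem:few}
\begin{enumerate}
\item Let $z$ be the Husimi outcome of a state with at most $r$ particles, and let $G$ be an independent standard Gaussian. Except with negligible probability, $(z,G)$ is within $\sqrt r\log n$ of any given set of Gaussian measure at least $1/2$.
\item For $w\in\R^N$ and $s\ge1$, we have $\norm{1_{\cN>2s}\,e^{iw\cdot\hat x}\,1_{\cN\le s}}\le e^{-s+O(\norm w_2\sqrt s)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The density of $z$ relative to the Gaussian is at most $\sum_{j\le r}(\norm z_2^2/2)^j/j!$, which has $L^2$ norm $e^{O(r\log n)}$. Part 1 follows from Cauchy--Schwarz and Fact \ref{fact:gauss}.

For part 2 let $\Theta=e^{\min(\cN,2s)}$. The operator $w\cdot\hat x$ only connects the levels $j-1$ and $j$ of $\cN$, with norm at most $\norm w_2\sqrt j$. Conjugation by $\Theta$ thus changes it by $O(\norm w_2\sqrt s)$ in norm, and $\norm{\Theta e^{iw\cdot\hat x}\Theta^{-1}}\le e^{O(\norm w_2\sqrt s)}$.
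\end{proof}

\section{The hard function}\label{sec:fun}

Take the complete ternary tree of height $t$. It has $\ell=3^t$ leaves, and we set $N=\ell d$. A point $z=(x,p)\in\C^{2N}$ assigns two complex symmetric matrices $x_v,p_v$ to each leaf $v$. Each internal node $u$ carries an independent matrix $V_u\in\R^{d\times d}$ with independent $N(0,1/d)$ entries, which acts on $\Sym$. Except with negligible probability all $\norm{V_u}\le3$, and our deterministic estimates assume this.

Let $\{A,B,C\}=ABC+CBA$. At a leaf put $\check X_v=x_v$ and $\check P_v=p_v$. At a node $u$ with children $1,2,3$ put
\begin{align*}
\check X_u&=V_u\{X_1,X_2,X_3\},\qquad\qquad \check P_u=V_uM_u,\\
M_u&=\tfrac12\big(\{P_1,X_2,X_3\}+\{X_1,P_2,X_3\}+\{X_1,X_2,P_3\}+\{P_1,P_2,P_3\}\big).
\end{align*}
At every node of height $h\ge0$ put $X_u=\phi_{\Lambda_h}(\check X_u)$ and $P_u=\phi_{\Lambda_h}(\check P_u)$. The levels are $\Lambda_h=k^{3L+6}b_h$, where $b_h\ge1$ is a bound on the Lipschitz constants of $\check X_u,\check P_u$ at height $h$. By Lemma \ref{lem:sat}, we can choose $b_h\lesssim1$ in terms of $\Lambda_0,\dots,\Lambda_{h-1}$ alone.

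A superscript $0$ denotes the polynomial obtained by omitting all saturations. The hard function and the generating function are
\[
T(x)=\langle I,X^0_\rt\rangle,\qquad f(z)=\langle I,P_\rt\rangle .
\]
The polynomial $T$ is linear in each leaf, and $f$ has Lipschitz constant $\lesssim n$. Since $\frac12(3i+i^3)=i$, induction gives
\begin{equation}\label{eq:mermin}
P_u^0=iX_u^0\ \text{ for all $u$, on the set }\{p=ix\}.
\end{equation}

\begin{definition}
A \emph{circuit} is a straight-line program of size $O(1)$ with values in $\Sym$. Its inputs are the matrices of a real point $z$, the identity, and possibly auxiliary independent standard Gaussian matrices. Its gates are linear combinations with real coefficients $O(1)$, the product $A\circ B=AB+BA$, and the maps $V_u$ and $V_u^T$.
\end{definition}

We have $2\{A,B,C\}=(A\circ B)\circ C+(C\circ B)\circ A-(A\circ C)\circ B$. So circuits compute the real and imaginary parts of $X_u^0$ and $P_u^0$. They also compute directional derivatives of circuits, and gradients of their traces by back-propagation. Every value of a circuit is a bounded linear combination of \emph{monomials}, that is, values of circuits without linear combination gates. There are $O(1)$ monomials of bounded size. All circuits used below obey one size bound that depends only on $\delta$.

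\begin{lemma}\label{lem:null}
With probability $1-o(1)$ over the $V_u$, the following holds. On standard Gaussian inputs, all values of all circuits have spectral norm at most $\log n$, except with negligible probability. Also, with probability $\Omega(1)$ over the $V_u$, we have $\E_gT(g)^2=\Omega(n^2)$.
\end{lemma}
\begin{proof}
We show by induction on size that each monomial has norm $O(1)$, except with probability $O(e^{-n})$ over the inputs and the $V_u$ together. Clip the $V_u$ at norm $3$, and the earlier values at their inductive bounds. The new value is then an $O(1)$-Lipschitz function of the inputs and of the standard Gaussians $\sqrt dV_u$, because clipped values have $\norm\cdot_2=O(\sqrt d)$. Its law is invariant under orthogonal conjugation. Its mean is therefore a multiple of $I$ with $\norm\cdot_2=O(n)$, and Fact \ref{fact:gauss} completes the induction. Markov's inequality gives the first claim.

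Over the same joint randomness, the values $X^0$ at three siblings are independent, and their covariances are multiples of the identity. For independent standard Gaussians, $\E\norm{\{A,B,C\}}_2^2=\Theta(n^2)$ by Wick's formula. By induction all these multiples are $\Theta(1)$, so $\E_{V,g}T^2=\Theta(n^2)$. Now $\E_gT^2$ is a nonnegative polynomial of bounded degree in the $V_u$. Gaussian hypercontractivity and the Paley--Zygmund inequality give the second claim.
\end{proof}

Let $\cU\subseteq\C^{2N}$ be the open set where $\norm{\im\check X_u},\norm{\im\check P_u}<\Lambda_h/4k$ at every node $u$, with $h$ its height. All $X_u$ and $P_u$ are holomorphic on $\cU$. The next lemma holds for \emph{every} real point, however large its eigenvalues.

\begin{lemma}\label{lem:strip}
Let $z\in\R^{2N}$ and let $G$ be a real centered Gaussian with covariance $O(I)$. Except with negligible probability, the unit ball around $z+iG$ lies in $\cU$.
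\end{lemma}
\begin{proof}
All maps commute with conjugation, so $\im\check X_u(z+iG)$ is odd in $G$ and has mean zero. By Fact \ref{fact:gauss} its norm is $O(b_h)$ except with probability $e^{-n}$. On the unit ball it changes by at most $b_h$. The same holds for $\check P_u$, and $b_h=o(\Lambda_h/k)$.
\end{proof}

\section{Normal ordering for saturated functions}\label{sec:wick}

A \emph{symbol} is a function on $\C^{2N}$ that is holomorphic on $\cU$ and has supremum and Lipschitz constant $n^{O(1)}$. In analogy with Fact \ref{fact:op}(3), for $1\le\lambda\le2^t$ we define
\[
\W_\lambda(F)=\Op\big(\E\,F(\lambda(\cdot+iG))\big),\qquad G\text{ standard Gaussian}.
\]
This operator has norm at most $\sup|F|$. It is Hermitian if $F$ commutes with conjugation. It is applied coordinatewise to vector-valued symbols. Our Hamiltonian is
\[
D=\W_1(f).
\]

A \emph{pair of shifts} consists of $\xi_1=H_1g$ and $\xi_2=H_2g$, where $g$ is a real standard Gaussian and the $H_a$ are complex matrices of norm $O(1)$. We require $\re\xi_a$ and $\im\xi_a$ to be independent for each $a$. The covariances $\Sigma_{ab}=\E\,\xi_a\xi_b^T$ are taken without conjugation. In this section $F_1,F_2$ are symbols, possibly rescaled by $\lambda$. If $\xi_a$ is real, $F_a$ may instead be any function on $\R^{2N}$ with supremum and Lipschitz constant $n^{O(1)}$.

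Let $\cN_c=\sum c_e^\dagger c_e$. For $0\le w\le1$ define
\[
\Gamma_w(F_1,F_2)=\bra0_cF_1(z)\,w^{\cN_c}F_2(z)\ket0_c .
\]
Thus $\Gamma_1(F_1,F_2)=\Op(F_1F_2)$ and $\Gamma_0(F_1,F_2)=\Op(F_1)\Op(F_2)$. For a matrix $\Sigma$, abbreviate $\Gamma_w^\Sigma(F_1,F_2)=\sum_{a,b}\Sigma(a,b)\Gamma_w(\partial_aF_1,\partial_bF_2)$. We have
\[
\tfrac{d}{dw}w^{\cN_c}=\sum_ec_e^\dagger w^{\cN_c}c_e,\qquad [c_e,F]=\tfrac{\partial_{x_e}-i\partial_{p_e}}{\sqrt2}F,\qquad [F,c_e^\dagger]=\tfrac{\partial_{x_e}+i\partial_{p_e}}{\sqrt2}F .
\]
It follows that
\begin{equation}\label{eq:dw}
\tfrac{d}{dw}\Gamma_w=\Gamma_w^{(I-i\sJ)/2},\qquad \sJ=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:interp}
Let a pair of shifts depend smoothly on a parameter $u$, with $\norm{\dot H_a}=O(1)$ and with $\Sigma_{11},\Sigma_{22}$ constant. Then, for fixed $w$,
\[
\tfrac{d}{du}\E\,\Gamma_w\big(F_1(\cdot+\xi_1),F_2(\cdot+\xi_2)\big)\approx\E\,\Gamma_w^{\dot\Sigma_{12}}\big(F_1(\cdot+\xi_1),F_2(\cdot+\xi_2)\big).
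\]
\end{lemma}
\begin{proof}
We take $\lambda=1$, since rescaling only changes constants. For unit vectors,
\[
|\bra{\psi'}\Gamma_w(F,F')\ket\psi|^2\le\E_{\psi'}|F|^2\;\E_\psi|F'|^2 .
\]
Call a point unsafe if it is within distance $1$ of the complement of $\cU$. Apply Lemma \ref{lem:strip} conditionally on $\re\xi_a$. It shows that $z+\xi_a$ is unsafe with negligible probability, uniformly in $z$. Hence a term with polynomially bounded moments is negligible if one of its two factors is supported on unsafe points.

Let $\chi$ be a $2$-Lipschitz cutoff that is $1$ on safe points and $0$ within distance $1/2$ of the complement of $\cU$. By Cauchy's estimates, $\chi\nabla F_1$ has Lipschitz constant $n^{O(1)}$. Up to an unsafe term, the $u$-derivative of the first factor is $(\chi\nabla F_1)^T\dot H_1g$. Integrate by parts in $g$. When the new derivative falls on the first factor, it gives $\frac12\chi\Tr(\nabla^2F_1\dot\Sigma_{11})=0$ plus an unsafe term. When it falls on the second, it gives $\Gamma_w^{\Sigma}$ with $\Sigma=\dot H_1H_2^T$, plus unsafe terms. The $u$-derivative of the second factor similarly contributes $H_1\dot H_2^T$.

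If $\xi_a$ is real, no cutoff is needed for $F_a$. We may mollify $F_a$, because its second derivatives have coefficient exactly zero.
\end{proof}

\begin{corollary}\label{cor:calc}
Let $O=\Op(\E\,F_1(\cdot+\xi_1)F_2(\cdot+\xi_2))$ and $O_a=\Op(\E\,F_a(\cdot+\xi_a))$.
\begin{enumerate}
\item If $\Sigma_{12}=\frac12(-I+i\sJ)$ then $O\approx O_1O_2$. If $\Sigma_{12}=\frac12(-I-i\sJ)$ then $O\approx O_2O_1$.
\item For symbols, $\W_\lambda(F_1F_2)\approx\cS^*\big(\W_{\sqrt2\lambda}(F_1)\otimes\W_{\sqrt2\lambda}(F_2)\big)\cS$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\xi_1',\xi_2'$ be copies of $\xi_1,\xi_2$, independent of each other and of $\xi$. Use the shifts $\xi\sin u+\xi'\cos u$ and put $w=\sin^2u$. The derivatives from \eqref{eq:dw} and Lemma \ref{lem:interp} cancel, and the endpoints $u=0,\pi/2$ give $O_1O_2\approx O$. Exchanging the factors gives the other order.

By Fact \ref{fact:op}(4), the right side of part 2 is the operator $O$ for the functions $F_a(\lambda\,\cdot)$ and the shifts $g+i\sqrt2G_1$, $-g+i\sqrt2G_2$. The left side is $O$ for the shifts $iG,iG$. Both pairs have all $\Sigma_{ab}=-I$. Interpolate between independent copies of them and apply Lemma \ref{lem:interp} with $w=1$.
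\end{proof}

Part 2 places the factors of a product on different registers, where their entries commute.

\section{Analysis of the Hamiltonian}\label{sec:gen}

The main step is to show that $D$ almost commutes with the positions.

\begin{theorem}\label{thm:comm}
With probability $1-o(1)$ over the $V_u$, we have $\norm{\Pi[\hat x_e,D]\Pi}\lesssim n^{-3}$ for all $e$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:comm}}

We work on the first event of Lemma \ref{lem:null}. Each further event below fails with negligible probability, so we can take a union bound over $e$, the nodes, and $\lambda\in\{1,\sqrt2,2,\dots,2^{t/2}\}$.

Fix $e$ and let $u_0,\dots,u_t$ be the path from its leaf to the root. A dot denotes the derivative in $p_e$, computed by the chain rule with $\phi'$. The results are symbols, and they are the true derivatives on $\cU$. Let $\Pi_u$ project onto at most $r$ particles in the leaves below $u$. Define
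\[
w_h(\lambda)=\norm{\Pi_{u_h}\W_\lambda(\dot M_{u_h})\Pi_{u_h}}_c .
\]
Since $\norm{\dot M_{u_1}}_2\lesssim1$ everywhere, $w_1(\lambda)\lesssim1$.

Let $u=u_h$ with $1\le h<t$. Let $u^+$ be its parent and $a,b$ its siblings. Define the linear maps
\[
\cR[W]=\tfrac12\big(\{W,X_a,X_b\}+\{W,P_a,P_b\}\big),\qquad \cE=\phi'_{\Lambda_h}(\check P_u)-\mathrm{id},
\]
where $W$ is placed in the slot of $u$. Both have norm $\lesssim1$ everywhere, and
\begin{equation}\label{eq:chain}
\dot M_{u^+}=\cR[V_u\dot M_u]+\cR\cE[V_u\dot M_u].
\end{equation}
Put $\mathbf W_\lambda=V_u\big(\Pi_u\W_\lambda(\dot M_u)\Pi_u\big)$. The tuple in parentheses is Hermitian and independent of $V_u$. We bound the two terms of \eqref{eq:chain} separately.

\begin{lemma}
$\norm{\Pi_{u^+}\W_\lambda(\cR[V_u\dot M_u])\Pi_{u^+}}_c\lesssim\rho^{1/2}w_h(\lambda)$.
\end{lemma}
\begin{proof}
The symbols $\cR$ and $\dot M_u$ depend on disjoint leaves, so $\W_\lambda$ factors as a tensor product. Let $\Pi'$ project onto at most $r$ particles below $a$ and $b$. The square of the left side is at most
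\[
\Big\lVert\sum_{f,g}\Pi'\Big(\sum_j\W_\lambda(\cR_{jf})\W_\lambda(\cR_{jg})\Big)\Pi'\otimes\mathbf W_{\lambda,f}\mathbf W_{\lambda,g}\Big\rVert .
\]
Apply Corollary \ref{cor:calc}(1) with $\xi_1=g+g'+i\sqrt3G_1$ and $\xi_2=-\frac12g+\frac i2\sJ^Tg'+iG_2$. These shifts have $\Sigma_{11}=\Sigma_{22}=-I$. By Lemma \ref{lem:interp} with a constant second factor, each can replace $iG$ in the definition of $\W_\lambda$. So the inner sum is $\approx\Op(K_{fg})$, where
\[
K(z)=\E\,\cR(\lambda(z+\xi_1))^T\cR(\lambda(z+\xi_2)).
\]
The matrix $K(z)$ is independent of $V_u$. It has norm $\lesssim1$, as does its complex conjugate. Thus Lemma \ref{lem:iso} applies to $\Pi'\Op(K_{fg})\Pi'$, with $b\lesssim1$ and $s=r\log^2n$. Its error term is $\lesssim\rho$.

It remains to show $\norm{\Pi'\Op(\tau)\Pi'}\lesssim\rho$ for $\tau=\frac1d\Tr K$. The map $W\mapsto AWB$ has Hilbert--Schmidt norm at most $\min(\norm A_2\norm B,\norm A\norm B_2)$. Hence $\tau$ has Lipschitz constant $\lesssim1/n$. By Lemma \ref{lem:few}(1), in any state with at most $r$ particles, $\tau$ is within $\lesssim\sqrt r/n=\rho$ of its Gaussian mean, except with negligible probability.

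That mean is $\approx\frac1d\sum_{j,f}\norm{\W_\lambda(\cR_{jf})\ket0}^2$. By Lemmas \ref{lem:null} and \ref{lem:sat}(2), the functions $\cR$ and $\cR^0$ differ negligibly in $L^2$ at Gaussian arguments. By \eqref{eq:mermin}, $\cR^0$ vanishes on $\{p=ix\}$. Fact \ref{fact:op}(3) now shows that the mean is negligible.
\end{proof}

\begin{lemma}
$\norm{\Pi_{u^+}\W_\lambda(\cR\cE[V_u\dot M_u])\Pi_{u^+}}_c\lesssim\rho^{1/4}w_h(\sqrt2\lambda)$.
\end{lemma}
\begin{proof}
Write $w=w_h(\sqrt2\lambda)$, and view $\mathbf W=\mathbf W_{\sqrt2\lambda}$ as a symmetric matrix with operator entries. We have $\norm{\mathbf W}_c\le3w$. The map $\cE$ depends on $V_u$, so we first prove a uniform bound:
\begin{equation}\label{eq:unif}
\norm{\mathbf WK}_c,\ \norm{K\mathbf W}_c\lesssim\rho^{1/4}w\qquad\text{for all flat $K$ with }\norm K_2\lesssim\rho n .
\end{equation}
The complex orthogonal projections $Q$ of rank $\lesssim\rho n$ have a $\rho$-net in spectral norm whose size has logarithm $\lesssim\rho d$. The form $W\mapsto\norm{WQ}_2^2$ has norm at most $1$ and trace $d\cdot\mathrm{rank}(Q)/n$. Lemma \ref{lem:iso} with a suitable $s\lesssim\rho d$, and a union bound, give $\norm{\mathbf WQ}_c^2\lesssim\sqrt\rho\,w^2$ for all such $Q$.

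Given $K$, let $Q$ project onto its left singular vectors with singular value above $\sqrt\rho$. As $\Tr KK^*\lesssim\rho^2n$, the rank of $Q$ is $\lesssim\rho n$. Writing $K=QK+(I-Q)K$ proves the bound on $\mathbf WK$. The bound on $K\mathbf W$ follows by transposition.

Now use Corollary \ref{cor:calc}(2) to put $\cR\cE$ on one register and $V_u\dot M_u$ on another. Each register has at most $r$ particles on both sides of the operator, so the second factor can be replaced by $\mathbf W$. By Fact \ref{fact:op}(1), it suffices to bound $\norm{\cR\cE[\mathbf W]}_c$, with $\cR\cE$ evaluated at $\sqrt2\lambda(z+iG)$, outside an event of negligible probability. Here $z$ is the Husimi outcome of the first register.

By Lemmas \ref{lem:few}(1) and \ref{lem:null}, outside such an event this point is within $\lesssim\rho n$ of a point where $\norm{\check P_u}\le3\log n$. So $\check P_u$ is within $\lesssim\rho n$ of a matrix $A'$ to which Lemma \ref{lem:sat}(3) applies. Each of the resulting terms is bounded by \eqref{eq:unif}.
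\end{proof}

The two lemmas give $w_t(\sqrt2)\lesssim\rho^{(t-1)/4}\le n^{-4}$. By Fact \ref{fact:op}(2) and Lemma \ref{lem:strip}, we have $[\hat x_e,D]\approx i\W_1(\dot f)$. Here
\[
\dot f=\big\langle\phi'_{\Lambda_t}(\check P_\rt)[I],\,V_\rt\dot M_\rt\big\rangle,
\]
and the first factor has $\norm\cdot_2\lesssim n$ everywhere. One more use of Corollary \ref{cor:calc}(2) gives $\norm{\Pi\W_1(\dot f)\Pi}\lesssim n\,w_t(\sqrt2)\lesssim n^{-3}$. \qed

\subsection{Indistinguishability}

From now on, fix $V_u$ that satisfy Theorem \ref{thm:comm} and both conclusions of Lemma \ref{lem:null}. Let $\psi_s=e^{-isD}\ket0$. Let $z_0$ be the Husimi outcome of $\psi_s$, and let $z_j$ be $z_{j-1}$ plus an independent standard Gaussian. We write $\E_s$ for expectations in this experiment. Define $\cD_s$ as the law of the position part $y\in\R^N$ of $z_L$. In particular, $\cD_0$ is Gaussian.

A query to $y$ is a unitary $\sum_e\ket e\bra e\otimes O_e(y_e)$, where $O_e$ is any measurable function of the real number $y_e$.

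\begin{theorem}\label{thm:indist}
The acceptance probabilities of an algorithm with at most $q$ queries under $\cD_0$ and $\cD_\beta$ differ by $o(1)$.
\end{theorem}
\begin{proof}
We have $y=\hat x+\eta$, where $\eta$ is independent Gaussian noise of constant variance. Keep $\eta$ in a register with a Gaussian wave function. Adding $\hat x$ to this register is a translation generated by its momenta. Truncate each momentum at $\pm\log n$, and call the result $\Xi_e$. This changes the translated initial state negligibly, uniformly in $\hat x$.

Conjugate the algorithm by this translation. Each query becomes
\[
e^{iH}O(\eta)e^{-iH},\qquad H=\sum_e\ket e\bra e\otimes\Xi_e\otimes\hat x_e ,
\]
and no other gate acts on $\cH$. Let $U$ be the resulting unitary. Let $\mathbf p$ be the operator on $\cH$ obtained by compressing $U^*\Pi_{\rm acc}U$ to the initial state of the other registers. The acceptance probability under $\cD_s$ is $\approx\bra{\psi_s}\mathbf p\ket{\psi_s}$.

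By Duhamel's formula, $[D,U^*\Pi_{\rm acc}U]$ is, up to phases, a sum of $4q$ averages of operators $U_2^*[D,H]U_1$. Each $U_a$ contains at most $2q$ full queries, followed by one partial exponential. Expand $U_a$ over the queried indices into $e^{O(q\log n)}$ terms. Consider a term whose set of indices is $\mathcal I$. All its queries can be conjugated by the single operator $\exp(i\sum_{e\in\mathcal I}\Xi_e\hat x_e)$, which commutes with the other gates. So the term is a contraction that acts trivially on $\cH$, between two controlled displacements with $\norm w_2^2\lesssim q$. Since $q=\rho r$, two uses of Lemma \ref{lem:few}(2) give $(I-\Pi)U_a1_{\cN\le r/4}\approx0$. Also $\norm{[D,H]}\le n^{O(1)}$. Theorem \ref{thm:comm} therefore gives
\[
\norm{1_{\cN\le r/4}[D,\mathbf p]1_{\cN\le r/4}}\lesssim qn^{-3}\le1/n .
\]

It remains to control the particles created by $D$. By Fact \ref{fact:op}, unit vectors satisfy $\norm{[\cN,D]\psi}\lesssim n(n^2+\langle\cN\rangle_\psi)^{1/2}$. Hence $\langle\cN\rangle_{\psi_s}\lesssim\beta n^2$ for $s\le\beta$. Let $h=h_0(4\cN/r)$, where $h_0:\R\to[0,1]$ is a fixed smooth function supported in $[-1,1]$ with $h_0(0)=1$. Then
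\[
\norm{(I-h)\psi_s}^2\lesssim\beta n^2/r=\rho .
\]
Write $h$ as a Fourier integral of the unitaries $e^{i\theta\cN}$, which preserve $\langle\cN\rangle$. This gives $\norm{[h,D]\psi_s}\lesssim n^2/r=\rho^{-2}$. It follows that $\bra{\psi_s}h\mathbf ph\ket{\psi_s}$ changes by $\lesssim\beta(\rho^{-2}+1/n)\lesssim\rho$ on $[0,\beta]$. It is always within $\lesssim\sqrt\rho$ of the acceptance probability.
\end{proof}

\section{The evolved distribution}\label{sec:plant}

We next show that the evolution increases $T$ and keeps every circuit flat.

\begin{theorem}\label{thm:plant}
There is a number $\sigma=\Omega(n^2)$ with the following property. For $s\in\{0,\beta\}$, with probability $1-o(1)$ over $y\sim\cD_s$:
\begin{enumerate}
\item all values of all circuits with inputs $y$ and $I$ are flat;
\item $|T(y)-\sigma s|\le\sigma\beta/4$;
\item $|y_e|\le\log n$ for all $e$.
\end{enumerate}
\end{theorem}

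The proof rests on a classical transport equation for the noisy Husimi distribution.

\begin{lemma}\label{lem:transport}
Let $1\le j\le L$ and write $z_j=z_{j-1}+(g+g')/\sqrt2$. Let $u$ be uniform in $[-1,1]$, and put
\[
\zeta=z_{j-1}-\sqrt2(j-\tfrac12)g+i\big(\tfrac u{\sqrt2}\sJ^Tg'+\alpha_uG\big),\qquad \alpha_u^2=j+2(j-\tfrac12)^2-\tfrac{u^2}2 .
\]
Let $v=\re\sJ\nabla f(\zeta)$ if $\zeta\in\cU$, and $v=0$ otherwise. Then $\norm v_2\lesssim n$, and every real $F$ with supremum and Lipschitz constant $n^{O(1)}$ satisfies
\[
\tfrac d{ds}\E_sF(z_j)\approx\E_s\langle\nabla F(z_j),v\rangle .
\]
\end{lemma}
\begin{proof}
The shifts $\xi_1=z_j-z_0$ and $\xi_2=\zeta-z_0$ have $\Sigma_{11}=jI$, $\Sigma_{22}=-I$ and $\Sigma_{12}=\frac12(-I+iu\sJ)$. Let $O_1=\Op(\E F(\cdot+\xi_1))$. By Corollary \ref{cor:calc}(1), the operator $\Op(\E\,F(\cdot+\xi_1)f(\cdot+\xi_2))$ is $\approx O_1D$ at $u=1$ and $\approx DO_1$ at $u=-1$. Integrating Lemma \ref{lem:interp} over $u$ gives
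\[
[O_1,D]\approx i\,\Op\big(\E\,\nabla F(\cdot+\xi_1)^T\sJ\nabla f(\cdot+\xi_2)\big).
\]
The derivative in the statement is the real number $-i\bra{\psi_s}[O_1,D]\ket{\psi_s}$, and $\zeta\notin\cU$ has negligible probability.
\end{proof}

Let $R_j=k^{3j+3}$. The \emph{level $j$ evaluation} of a circuit $\cC$ applies $\phi_{R_j}$ to every input and after every gate. Let $\Delta_j(A)$ be the $\norm\cdot_2$-distance from $A$ to $\{\norm{A'}\le R_j/4k\}$. The \emph{defect} is
\[
E_{\cC,j}=\min\Big\{n,\ \sum_A\Delta_j(A)\Big\},
\]
where $A$ runs over the arguments of the saturations. It has Lipschitz constant $\lesssim1$. If $E_{\cC,j}<n$, Lemma \ref{lem:sat} shows that the saturated values satisfy the unsaturated input and gate equations up to errors $\lesssim E_{\cC,j}$.

\begin{lemma}\label{lem:defect}
For every circuit $\cC$, $0\le j\le L$ and $0\le s\le\beta$, we have $\E_sE_{\cC,j}(z_j)\lesssim ns^j$.
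\end{lemma}
\begin{proof}
The case $j=0$ is trivial. For $j\ge1$, the expectation at $s=0$ is negligible by Lemma \ref{lem:null}. We bound its derivative by Lemma \ref{lem:transport}, conditioning on the auxiliary inputs of $\cC$.

For each $u$, form a circuit $\cC'$ with input $z_{j-1}$ and the further auxiliary inputs $g,g',G$. It computes $\zeta$, the unsaturated tree at $\zeta$, and $v^0=\re\sJ\nabla f^0(\zeta)$ by back-propagation. It also computes $z_j$, the values of $\cC$ at $z_j$, and their derivatives in the direction $v^0$. Let $E'=E_{\cC',j-1}$. We claim that, when $\zeta\in\cU$,
\begin{equation}\label{eq:defect}
|\langle\nabla E_{\cC,j}(z_j),v\rangle|\lesssim E'.
\end{equation}
Integrating this in $s$, with the induction hypothesis for $\cC'$, proves the lemma.

If $E'=n$, the claim follows from $\norm v_2\lesssim n$. Otherwise, call the values in the level $j-1$ evaluation of $\cC'$ \emph{references}. They have spectral norm at most $2kR_{j-1}$, which is below $R_j/8k$ and $\Lambda_h/8k$. Say that a matrix is \emph{tracked} if it is within $\lesssim E'$ of its reference in $\norm\cdot_2$.

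Tracking is preserved by linear gates. It is preserved by products in which at most one factor is not flat, since $XW-X'W'=X(W-W')+(X-X')W'$ and the references are flat. It is preserved by saturations, by Lemma \ref{lem:sat}(1,2). It is preserved by their derivatives, since Lemma \ref{lem:sat}(3) gives
\[
\norm{\phi'(A)[W]-W'}_2\lesssim\norm{W-W'}_2+\norm{A-A'}_2\norm{W'} .
\]
These operations compute the saturated tree at $\zeta$, then $v$, then the level $j$ evaluation of $\cC$ and its derivative along $v$. All these matrices are therefore tracked.

Let $A$ be the argument of a saturation in $\cC$, and let $W$ be its derivative along $v$. Let $A',W'$ be their references. The function $\Delta_j$ is convex and $1$-Lipschitz, and $\Delta_j(A'\pm W')=0$. Its directional derivative at $A$ along $\pm W$ is thus at most $\Delta_j(A\pm W)\lesssim E'$. This proves \eqref{eq:defect}.
\end{proof}

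\begin{proof}[Proof of Theorem \ref{thm:plant}]
Let $\cC$ compute $X^0_\rt$ and all monomials in $y$ and $I$ of the required size. Since $\beta^L\le n^{-3}$, Lemma \ref{lem:defect} shows that $E_{\cC,L}\le1/n$ with probability $1-o(1)$. By induction over the gates, the exact values of $\cC$ are then within $\lesssim1/n$ of the saturated ones. This proves part 1.

Let $\widetilde T$ be the level $L$ evaluation of $T$. On the same event $|T-\widetilde T|\lesssim1$. Take the circuit $\cC'$ from the last proof, with $j=L$. Let $T'=\langle I,W'\rangle$, where $W'$ is the reference for the derivative of $X^0_\rt$. Tracking gives $|\langle\nabla\widetilde T,v\rangle-T'|\lesssim nE'$, and $\E_sE'\lesssim ns$.

Put $\sigma_u=\E_0[T'\,|\,u]$ and $\sigma=\E_u\sigma_u$. The function $T'$ has Lipschitz constant $\lesssim n$. Gaussian concentration at $s=0$, and Lemma \ref{lem:transport} with $j=L-1$, give $\E_s|T'-\sigma_u|\lesssim n+sn^2$. Now apply Lemma \ref{lem:transport} to $F_s=(1+(\widetilde T-\sigma s)^2)^{1/2}$. As $u$ is independent of $z_L$,
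\[
\tfrac d{ds}\E_sF_s\lesssim\E_s|\langle\nabla\widetilde T,v\rangle-\sigma_u|\lesssim n+sn^2 .
\]
Also $\E_0F_0\lesssim n$. Hence $\E_s|\widetilde T-\sigma s|\lesssim n+\beta^2n^2$, and part 2 follows once we know that $\sigma=\Omega(n^2)$.

At $s=0$ the defects are negligible, so $\sigma\approx\frac d{ds}\E_s\widetilde T|_{s=0}$. On the vacuum we may replace saturated functions by polynomials, by Lemma \ref{lem:null}. Gaussian averaging and normal ordering leave the multilinear polynomial $T$ unchanged. By \eqref{eq:mermin} and Fact \ref{fact:op}(3), $-iD\ket0\approx T(\hat x)\ket0$. Therefore
\[
\sigma\approx2\norm{T(\hat x)\ket0}^2=2^{1-\ell}\,\E_gT(g)^2=\Omega(n^2).
\]

Part 3 is clear for $s=0$. If it fails for some $y$, Grover search finds and verifies a large coordinate with constant probability in $O(n)\le q$ queries. So it follows for $s=\beta$ from Theorem \ref{thm:indist}.
\end{proof}

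\section{The complexity of well-conditioned SDPs}\label{sec:sdp}

Call $y$ \emph{$s$-good} if it satisfies the three conclusions of Theorem \ref{thm:plant}. We encode a good $y$ in two SDPs of dimension $O(n\log n)$, whose optimal values determine $s$.

\subsection{Encoding the hard function}

We first write $y$ in signs. Choose $\chi_{vj}\in\Sym$ with coordinates $\pm1$, for $1\le j\le\lceil3\log_2n\rceil$, as the signed binary digits of the coordinates of $y_v/\log n$. Then $\tilde y_v=\log n\sum_j2^{-j}\chi_{vj}$ satisfies $\norm{\tilde y-y}_2\le1/n$.

Next we hide each sign in a majority. Fix $Z_0\in\Sym$ with zero diagonal, off-diagonal coordinates $\pm1$ and $\norm{Z_0}\le2$; random signs have this property. Put $Z=3I+Z_0$. Let $1\le\mu_0\le n/2$ be an integer. Form as many disjoint groups of $\mu_0^2$ off-diagonal coordinates as possible. Assign each $f\in[d]$ to a group, with $O(\mu_0^2)$ indices per group. For $e$ in the group of $f$, set
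\begin{equation}\label{eq:gadget}
(\cB_{vj})_{fe}=\frac{Z_e\,b_{vjfe}}{\mu_0},\qquad b_{vjfe}=\pm1,\qquad\sum_eb_{vjfe}=\mu_0(\chi_{vj})_f .
\end{equation}
All other entries are zero. Then $\cB_{vj}Z=\chi_{vj}$, and the rows and columns of $\cB_{vj}$ have $\ell_1$ norm $O(\mu_0)$.

Suppose that the signs $b$ in each row are permuted at random. The square of their sum equals the sum of their squares, so distinct signs have zero correlation. The rows are then independent unit vectors, with second moment $I/\mu_0^2$ on their group. By the matrix Chernoff bound \cite{Tr12}, all $\norm{\cB_{vj}}\le\log n$ with probability $1-o(1)$.

Finally we reduce the tree to squarings, using $2A\circ B=(A+B)^2-(A-B)^2$. This gives a program $Q_g=A_g^2$, for $g=1,\dots,G$ with $G=O(1)$. Each $A_g$ is an affine circuit in the leaves $X=(X_v)$ and $Q_1,\dots,Q_{g-1}$. We take $A_G=A_\rt\pm I$, where the linear expression $A_\rt$ equals $X^0_\rt$ when the program is run exactly. Put
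\[
\omega=n^{-\gamma/G},\qquad w_g=\omega^{g-G},\qquad w_0=\omega^{-G}/\beta=n^{4\gamma}.
\]
The program $\mathrm{SDP}^\pm$ has symmetric matrix variables $X_v,Q'_v,F_{vj},Q_g$, written in Frobenius-orthonormal coordinates. It is
\begin{gather*}
\min\ \ w_0\sum_v\Tr Q'_v+2w_0\log n\sum_{v,j}\Tr(ZF_{vj})+\sum_gw_g\Tr Q_g\\
\text{subject to}\quad\begin{pmatrix}I&X_v\\X_v&Q'_v\end{pmatrix}\succeq0,\qquad F_{vj}+2^{-j}\cB_{vj}^TX_v\succeq0,\qquad\begin{pmatrix}I&A_g\\A_g&Q_g\end{pmatrix}\succeq0 .
\end{gather*}

\begin{lemma}\label{lem:sdp}
Let $y$ be good and let all $\norm{\cB_{vj}}\le\log n$. Then $\mathrm{SDP}^\pm$ is $\kappa_0$-conditioned for some $\kappa_0\lesssim n^{4\gamma}$. For $0<\nu\le1$, its central point satisfies
\[
\norm{S_\nu}\lesssim1,\qquad|\Tr A_\rt-T(y)/n|\lesssim(\beta\omega+\nu)n .
\]
Moreover $|\Opt^+-\Opt^--4T(y)/n|\lesssim\beta\omega n$.
\end{lemma}
\begin{proof}
The variables $X_v,Q_v',Q_g$ are blocks of the slack, and $F_{vj}$ is a block up to the term $2^{-j}\cB_{vj}^TX_v$. So $\cA$ and its left inverse have norm $\lesssim1$. Also $\norm B=O(1)$.

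Change variables to $X$, $E_g=Q_g-A_g^2$, $E'_v=Q_v'-X_v^2$ and $E_{vj}=F_{vj}+2^{-j}\cB_{vj}^TX_v$. This is a triangular change of variables. The constraints now say that all $E$'s are positive semidefinite, and the logarithmic barrier is the sum of their barriers. The variables $E_v'$ and $E_{vj}$ decouple. At the central point they equal $\nu I/w_0$ and $\nu Z^{-1}/(2w_0\log n)$. The remaining barrier problem is
\[
\min\ \ w_0\sum_v\Tr(X_v^2-2\tilde y_vX_v)+\Psi(X,E)-\nu\sum_g\log\det E_g,\qquad\Psi=\sum_gw_g\Tr Q_g(X,E).
\]

By the choice of weights, the gradients for the trace inner product have the form $\nabla_X\Psi=2w_0\beta\omega\,\Phi_0$ and $\nabla_{E_g}\Psi=w_g(I+\omega\Phi_g)$. Here $\Phi_0$ and the $\Phi_g$ are circuits in $U=(X,E)$. If $\omega\norm{\Phi_g}<1$, the stationarity conditions are equivalent to
\begin{equation}\label{eq:fix}
X=\tilde y-\beta\omega\,\Phi_0(U),\qquad E_g=\frac\nu{w_g}I-\frac\omega2\,E_g\circ\Phi_g(U).
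\end{equation}
Indeed, the second equation then forces $E_g=(\nu/w_g)(I+\omega\Phi_g)^{-1}\succ0$.

Write \eqref{eq:fix} as $U=U_0+\omega\Phi(U)$, where the circuit $\Phi$ also computes all $A_g$ and $Q_g$. Let $U^{(0)}$ be $U_0$ with $y$ in place of $\tilde y$. Let $U^{(j+1)}=U^{(0)}+\omega\Phi(U^{(j)})$ for $j\le j_*=\lceil2G/\gamma\rceil$. These iterations form a circuit in $y$ and $I$. All their intermediate values are therefore flat, for every $\nu\in[0,1]$.

A circuit has Lipschitz constant $\lesssim1$ between two points at which all its values are flat. Hence $\norm{U^{(j_*+1)}-U^{(j_*)}}_2\lesssim\omega^{j_*}n\le1/n$. By induction over the gates, $\Phi$ also has flat values on the whole unit $\norm\cdot_2$-ball around $U^{(j_*)}$. So $U\mapsto U_0+\omega\Phi(U)$ is a contraction of this ball into itself.

Its fixed point is a strictly feasible stationary point of the barrier problem. That problem is strictly convex in the original variables, so this is the central point, and $\nu S_\nu^{-1}$ is strictly dual feasible. All blocks of $S_\nu$ are flat. The block of $Y_\nu$ for the gate $g$ is
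\[
\nu\begin{pmatrix}I&0\\0&0\end{pmatrix}+\begin{pmatrix}-A_g\\I\end{pmatrix}\nu E_g^{-1}\begin{pmatrix}-A_g&I\end{pmatrix},
\]
which has norm $\lesssim w_g$. The other blocks have norm $\lesssim w_0$. This proves the conditioning.

The fixed point is within $\lesssim(\beta\omega+\nu)n$ of $(y,0)$, and all values are flat at both points. This gives the bound on $\Tr A_\rt$. In the new variables, $\mathrm{SDP}^+$ and $\mathrm{SDP}^-$ have the same feasible set, and their objectives differ by $4\Tr A_\rt$. So $\Opt^+-\Opt^-$ lies between the values of $4\Tr A_\rt$ at an optimum of each. Limit points of the two central paths are such optima.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Write $n'$ for the dimension in the theorem. Choose $n=\Theta(n'/\log n')$, and pad $\mathrm{SDP}^\pm$ to dimension $n'$ with scalar variables $x\ge0$ of cost $1$. Let $\mu_0=\lfloor\min(\mu,n/2)\rfloor$ for part 1, and $\mu_0=\lfloor n/2\rfloor$ for parts 2 and 3. Since $\delta=20\gamma$, the padded programs are $\kappa$-conditioned and $n'/\kappa=o(\beta n)$.

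Define a partial Boolean function $\mathsf F$ that maps the digits $\chi$ of an $s$-good point to $s/\beta$. The values $\Opt^\pm$ depend only on $\chi$. By Lemma \ref{lem:sdp} and Theorem \ref{thm:plant}(2), their difference separates the two cases by $\Omega(\beta n)$, so $\mathsf F$ is well defined. Each digit is a function of one coordinate of $y$. Theorems \ref{thm:indist} and \ref{thm:plant} thus show that $\mathsf F$ needs more than $q=n^{2-3\gamma}$ quantum queries.

\paragraph{Quantum bounds.}
The map from a row of signs $b$ to its digit in \eqref{eq:gadget} is the gap majority function $\mathsf{GM}$ on $\mu_0^2$ bits. It needs $\Omega(\mu_0)$ quantum queries \cite{NW99}. Bounded-error quantum query complexity is multiplicative, up to constants, under composition of partial Boolean functions \cite{HLS07,LMRSS11,K13}. So $\mathsf F\circ\mathsf{GM}$ needs $\Omega(\mu_0q)$ queries to the signs $b$.

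An SDP solver computes $\mathsf F\circ\mathsf{GM}$ in $O(1)$ runs. We permute each row of signs at random, estimate $\Opt^+$ and $\Opt^-$, and compare them. In these SDPs, $B$, $c$ and the absolute values of all entries of $\cA$ are fixed, and each entry depends on at most one sign $b$. A query to the data structure therefore costs $O(1)$ sign queries. This proves part 2.

For part 1, split $\cA$ into its fixed part and the part formed by the $\cB_{vj}$. The first has norm $O(1)$, and so has a block encoding with normalization $O(1)$ that uses no queries. The second has known magnitudes, and row and column $\ell_1$ norms $O(\mu_0)$. The construction of \cite{KP17} encodes it with normalization $O(\mu_0)$ and $O(1)$ sign queries. A linear combination of the two \cite{GSLW19}, scaled down, encodes $\cA/(\kappa\mu)$ with $O(1)$ sign queries.

\paragraph{State preparation.}
Consider the slack block of the last gate of $\mathrm{SDP}^+$. Let $\ket{\iota_1}$ and $\ket{\iota_2}$ be the vector states of the identity matrix placed in its top left and top right corners. By Lemma \ref{lem:sdp},
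\[
\langle\iota_1|S_\nu\rangle\ge\log^{-O(1)}n,\qquad \frac{\langle\iota_2|S_\nu\rangle}{\langle\iota_1|S_\nu\rangle}=1+\frac{\Tr A_\rt}n .
\]
This is a ratio of two entries of the density matrix. For $\nu=1/\kappa$ it differs by $\Omega(\beta)$ between the two cases. So $\widetilde O(\beta^{-2})$ copies, each of error $1/\kappa$, determine $\mathsf F$. The lower bounds lose a factor $\widetilde O(n^{6\gamma})$, which is allowed since $9\gamma<\delta$.

\paragraph{The classical bound.}
We use a simple simulation in the spirit of \cite{BB20}. Suppose that $q'$ classical queries compute $\mathsf F\circ\mathsf{GM}$. After a random permutation, the answers within a row are draws without replacement. Let $\tau=n^{-7\gamma}$ and $j=\lfloor\tau\mu_0^2\rfloor$.

The laws of the first $j$ draws under the two values of the digit have total variation distance $O(\sqrt\tau)$. To see this, pass from one row sum to the other by $\mu_0$ sign flips. A flipped position is among the first $j$ with probability $j/\mu_0^2$. In that case it shifts a hypergeometric count by one, which changes its law by $O(1/\sqrt j)$.

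By maximal coupling, we can produce the first $j$ draws of a row while querying its digit with probability only $O(\sqrt\tau)$. We also query the digit if more draws are requested. There are $\widetilde O(n^2)$ rows, so we compute $\mathsf F$ with $\widetilde O(\sqrt\tau n^2)+q'/j$ expected queries. The first term is $o(q)$, and hence $q'=\Omega(jq)=\Omega(n^{4-10\gamma})$. This proves part 3. \qed

\subsection{A matching algorithm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $R=2\kappa^2\sqrt n$. Consider the function $\mathcal L(x,Y)=c^Tx+\Tr Y(B-\cA x)$ on the set where $Y\succeq0$ and both $x$ and $Y$ have Euclidean norm at most $R$. This set contains a limit point of the central path, so the saddle value is $\Opt$. The gradient has norm $O(\kappa R)$ there.

Run projected gradient descent--ascent for $\zeta^{-2}$ steps, with gradient errors $O(\zeta\kappa R)$. By the usual regret bound, the averaged iterate has saddle gap $O(\zeta\kappa R^2)$. This is at most $\epsilon n/2$ for a suitable $\zeta=\Theta(\epsilon/\kappa^5)$. One more product with $\cA$ evaluates $\mathcal L$ at this iterate to the same accuracy.

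It remains to estimate $\cA x$ with error $O(\zeta\kappa R)$; the product $\cA^TY$ is similar. Apply a block encoding of $(\cA\oplus\kappa)/(\kappa\mu)$ to the vector state of $(x,R)$. The state of $(\cA x,\kappa R)$ appears with amplitude $\Omega(1/\mu)$. Fixed-point amplitude amplification \cite{GSLW19} prepares it to inverse polynomial error with $\widetilde O(\mu)$ calls. The tomography algorithm of \cite{KP20} learns it within $\zeta$ from $\widetilde O(n^2/\zeta^2)$ preparations. Its last coordinate is at least $1/\sqrt2$, which fixes the scale and the sign.

In the QRAM model, we read $B$ and $c$ with $O(n^2)$ queries and take $\mu=n$.
\end{proof}

We close with three remarks on the scope of these results.

First, the lower bound uses condition number and inverse accuracy $n^\delta$. This is enough to fix the exponent of $n$ for algorithms with polynomial dependence on them. We do not know whether it holds when both are constant.

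Second, the QRAM bound concerns the data structure of \cite{KP17}, or any other whose cells depend only on the magnitudes of the entries and on $O(1)$ signs. Some restriction is necessary, since arbitrary preprocessing could store the optimal value.

Third, our upper bound is polynomial in $1/\epsilon$. Theorem \ref{thm:main} applies to high precision solvers as well, but we do not claim that it is tight for them.

\end{document}
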